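\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,tabularx}
\usepackage[round,authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\one}{\mathbf 1}

\title{Optimal Penalized Classification Trees of Fixed Depth\\
in Sorting Time on Generic Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact method for classification trees of depth at most $D$ that
optimizes over all thresholds of numerical attributes. On $n$ observations,
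the standard recursion takes time of order $n^D$. We fix the depth, the numbers
of attributes and classes, and a positive split penalty. The observations are
drawn independently from a fixed distribution whose class densities are locally
bounded away from zero and whose one- and two-dimensional marginal densities
are locally bounded. If the population objective grows at least quadratically
around its minimizers, the method finds a tree and proves it optimal in expected
time $O(n\log n)$, and sorting the attributes is the dominant cost. This growth
condition holds almost surely after an arbitrarily small random analytic
perturbation of the distribution. Without it, the expected time is $n^{D/2}$ up
to logarithmic factors for $D\geq2$. Under the randomized strong exponential
time hypothesis, the coefficient $1/2$ cannot be reduced for large $D$, with
$2^D-1$ attributes and a small penalty. The method solves a sequence of small
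junction-tree models and uses no knowledge of the distribution. Its constants
depend on the distribution and on all fixed parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

A greedy classification tree of fixed depth can be built in little more time
than it takes to sort the data \citep{breiman1984}. An optimal tree appears to
be much more expensive. A numerical attribute offers about $n$ thresholds on
$n$ observations, and the best threshold at a node depends on all thresholds
above it. The usual recursion for depth $D$ therefore examines on the order of
$n^D$ combinations.

Exact methods respond in one of two ways. They restrict each attribute to a few
thresholds and certify optimality for the restricted problem, or they keep all
thresholds and rely on pruning. We ask how much it really costs to keep all
thresholds when the training set is a random sample. For noisy continuous data
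and a positive split penalty, we show that the exponent of $n$ is generically
one at every fixed depth.

\subsection{Optimal Trees with Numerical Attributes}

Mixed-integer models \citep{bertsimas2017,aghaei2025} and recursive search
methods \citep{lin2020,demirovic2022} are the main tools for optimal
classification trees, and many of them require binary features.
\citet{tu2026} connect the two approaches through an integral linear program
on a junction tree of ancestor paths, which can also be solved by message
passing. For $F$ binary features it has order $F^D$ columns before reduction.
Their experiments keep $F$ moderate by restricting numerical attributes to
deciles. Other selection rules use a reference ensemble \citep{mctavish2022} or
class boundaries \citep{hu2026}. Each of these restrictions can exclude every
optimal tree.

Quant-BnB \citep{mazumder2022} and ConTree \citep{brita2025} retain all
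thresholds; see also \citet{kiossou2026}. They discard intervals of thresholds
by dropping the observations whose routing is unresolved or by comparing similar
subproblems. They are much faster than enumeration in experiments, but we know
of no analysis showing that this pruning lowers the exponent for general depth.
Depth-two trees can be optimized in time $O(n\log n)$ \citep{auer1995}, and using
such a routine for the last two levels saves about one power of $n$. With $p$
attributes, a recursion over rectangles has exponent about $2p+1$
\citep{kobourov2022}. To our knowledge, no near-linear bound was known for
depth three or more with several attributes, even on random data.

\subsection{Discussion}

\citet{tu2026} observe that their unresolved instances reach their final tree
early and spend the remaining time trying to prove it optimal. They identify
stronger bounds and more selective search as the next step. Two features of
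their model suggest how to take this step for numerical attributes. A split may
carry a cost that depends on both its position and its rule. Also, choices that
have the same effect on the rest of the tree can be replaced by their cheapest
representative.

Suppose each threshold is known up to a window of $w$ ranks. About $w$
observations per node have unresolved routing, and a bound that drops them loses
order $w$. Most of them, however, are unresolved at only one node of any path.
Their loss can be charged \emph{exactly} to the split costs. Only about $w^2/n$
observations couple different thresholds. Meanwhile, label noise moves the
objective by about $\sqrt w$ across the window. For $w$ below $n^{2/3}$, the noise
exceeds the coupling and separates the competing thresholds. This is also the
accuracy to which curvature of the population objective locates a threshold
\citep{kim1990,banerjee2007}. Curvature thus controls the search at coarse
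scales, and noise controls it at all finer scales.

Several ingredients have precedents. Separability in a cell that meets no
intersection of two boundaries underlies the geometric algorithm of
\citet{overmars1991}. The value of second-order bounds in branch-and-bound was
explained by \citet{du1994}. Refinement of quantile intervals is used by
\citet{mazumder2022}, and refinement of dynamic programs by \citet{raphael2001}.
That randomness isolates an optimum is a theme of \citet{beier2006}, and
\citet{grill2018} count near-maximizers of Brownian motion. Generic quadratic
growth is familiar in continuous optimization \citep{bolte2011}. For trees we
also need to show that every split is affected by the noise, and to control
near-minimizers in the presence of an arbitrary drift created by the other
splits.

\subsection{Proposed Approach and Contributions}

Our method, junction-tree refinement (JT-R), repeatedly compresses the surviving
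thresholds, solves a restricted junction-tree model, and deletes thresholds by
deterministic lower bounds. Its correctness needs no probabilistic assumption.
For the running time, we fix $D\geq2$, the numbers of attributes and classes,
and a split penalty $\lambda>0$. The sample is drawn independently from a fixed
distribution with the density bounds of Assumption~\ref{ass:density}. We make
three contributions.

First, we prove that JT-R takes expected time $O(n\log n)$ when the population
objective has quadratic growth (Theorem~\ref{thm:main}). The work after sorting
is $o(n\log n)$. With high probability, no restricted model has more than
$O(\log^2n)$ thresholds at a node.

Second, we show that quadratic growth is generic. It holds almost surely after
an arbitrarily small random analytic perturbation of any distribution satisfying
Assumption~\ref{ass:density} (Theorem~\ref{thm:generic}).

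Third, we treat the exceptional distributions. Without any growth condition,
JT-R takes expected time $n^{D/2}$ up to logarithmic factors. Under the
randomized strong exponential time hypothesis, no exact algorithm achieves
$n^{(1/2-\varepsilon)D}$ on all such distributions, for large $D$, $2^D-1$
attributes, and small $\lambda$ (Theorem~\ref{thm:lower}).

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:reductions}
and~\ref{sec:method} present the reductions and the method,
Section~\ref{sec:analysis} states the running-time results, and
Section~\ref{sec:conclusion} discusses their limits. All proofs are in the
Electronic Companion.

\section{Threshold Model}\label{sec:model}

\subsection{Problem Setup}

Observation $i\in\{1,\ldots,n\}$ has attributes $x_i\in\mathbb R^p$ and a label
$y_i$ from a finite set $\mathcal K$. We assume that the values of each attribute
are distinct, as holds almost surely in our sampling model. Let $r_{ij}$ be the
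rank of $x_{ij}$ within attribute $j$.

A \emph{skeleton} $S$ is a binary tree of depth at most $D$ with an attribute
$j(v)$ at each split node and a class at each leaf. Its set of split nodes
$V=V(S)$ has at most
\[
 \sigma=2^D-1
\]
elements. Two nodes are \emph{comparable} if one is a strict ancestor of the
other. Given $t\in\{0,\ldots,n\}^V$, node $v$ sends observation $i$ left exactly
when $r_{i,j(v)}\leq t_v$. The objective and its optimum are
\begin{equation}\label{eq:objective}
 H_S(t)=\#\{i:\text{$i$ is misclassified}\}+n\lambda|V|,
 \qquad H^*=\min_{S,t}H_S(t).
\end{equation}
Thus $H_S/n$ is the usual training error plus $\lambda$ per split. Moving one
threshold by one rank reroutes at most one observation, so
\begin{equation}\label{eq:lipschitz}
 |H_S(t)-H_S(t')|\leq\sum_{v\in V}|t_v-t'_v|.
\end{equation}
We count arithmetic operations and comparisons. Unless stated otherwise,
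constants may depend on $D$, $p$, $|\mathcal K|$, $\lambda$, and the distribution,
but not on $n$. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

\subsection{Sampling Model}

\begin{assumption}[Density bounds]\label{ass:density}
The observations are independent copies of $(X,Y)$, where $X\in(0,1)^p$.
\begin{enumerate}
\item[(i)] For each class $k$, the measure $\Pr(X\in\cdot\,,Y=k)$ has a density
$f_k$ that is bounded away from zero on every compact subset of $(0,1)^p$.
\item[(ii)] The densities of each $X_j$ and of each pair $(X_j,X_{j'})$ with
$j\neq j'$ are bounded on compact subsets of $(0,1)$ and $(0,1)^2$, respectively.
\end{enumerate}
\end{assumption}

The attributes may be dependent, the densities need not be continuous, and the
labels need not come from a tree. Because only ranks matter, unbounded attributes
may first be mapped to $(0,1)$ by an increasing diffeomorphism. The assumption
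then covers classes that are finite mixtures of nondegenerate Gaussians, as well
as logistic models with nondegenerate Gaussian attributes. It excludes noiseless
labels.

For $\theta\in[0,1]^V$, let $T_{S,\theta}$ be the tree that sends $x$ left at $v$
when $x_{j(v)}\leq\theta_v$. Its population objective is
\[
 R_S(\theta)=\Pr\{T_{S,\theta}(X)\neq Y\}+\lambda|V|.
\]
This function is continuous and there are finitely many skeletons. Hence the
minimum $R^*$ is attained on a compact set of pairs $(S,\theta)$, which we call
\emph{population optima}.

\begin{definition}[Growth]\label{def:growth}
The distribution has \emph{growth of order} $\kappa\geq2$ if for every population
optimum $(S,\theta^*)$ there is $c>0$ such that
\[
 R_S(\theta)-R^*\geq c\|\theta-\theta^*\|^\kappa
\]
for all $\theta$ near $\theta^*$. Growth of order two is called
\emph{quadratic growth}.
\end{definition}

Quadratic growth holds if $R_S$ has a positive definite Hessian, or grows
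linearly, at each optimum. Several trees may be optimal. Growth of any order
makes the optima isolated and therefore finite in number.

\subsection{Structure of Population Optima}

A threshold could in principle be irrelevant, because the two subtrees agree
along the face that it defines. The split penalty rules this out. An irrelevant
threshold can be moved at no cost until some split becomes redundant, and
deleting that split improves the objective.

\begin{proposition}[Every split has an active face]\label{prop:face}
Let $\lambda>0$, let $X$ have a density, and let $(S,\theta^*)$ be a population
optimum. For all sufficiently small $\rho>0$, the following hold.
\begin{enumerate}
\item[(a)] The intervals $[\theta^*_v-\rho,\theta^*_v+\rho]$ lie in $(0,1)$. They
are disjoint for comparable nodes that use the same attribute.
\item[(b)] For each $v\in V$ there are classes $k_v^-\neq k_v^+$ and a closed cube
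$Z_v\subset(0,1)^p$, whose side in attribute $j(v)$ is
$[\theta^*_v-\rho,\theta^*_v+\rho]$, with the following property. If
$\|\theta-\theta^*\|\leq\rho$ and $x\in Z_v$, then $T_{S,\theta}(x)=k_v^-$ when
$x_{j(v)}\leq\theta_v$, and $T_{S,\theta}(x)=k_v^+$ otherwise.
\end{enumerate}
\end{proposition}

Near an optimum, predictions in $Z_v$ depend on threshold $v$ alone. The noisy
labels in $Z_v$ therefore add a random walk in that threshold to the training
objective.

\section{Exact Reductions}\label{sec:reductions}

This section is deterministic. Fix a skeleton and a nonempty candidate set
$C_v\subseteq\{0,\ldots,n\}$ for each split node. The \emph{window} of $v$ is
$[a_v,b_v]$, where $a_v=\min C_v$ and $b_v=\max C_v$. Write $a=(a_v)_{v\in V}$ and
$w=\max_v(b_v-a_v)$.

\subsection{Moving Losses into Split Costs}

\begin{definition}[Interacting observation]
Observation $i$ is \emph{unresolved} at $v$ if $a_v<r_{i,j(v)}\leq b_v$. It is
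\emph{interacting} if it is unresolved at two comparable nodes.
\end{definition}

Let $E(t)$ be the number of misclassified interacting observations. Let $g_v(s)$
be the change in the number of errors on all other observations when coordinate
$v$ of $a$ is replaced by $s$.

\begin{proposition}[Cost separation]\label{prop:separation}
For every threshold vector $t$ within the windows,
\begin{equation}\label{eq:separation}
 H_S(t)=H_S(a)-E(a)+\sum_{v\in V}g_v(t_v)+E(t).
\end{equation}
\end{proposition}

Up to a constant, the right-hand side is a tree objective on the interacting
observations alone, with split costs $g_v$.

\subsection{Threshold Compression}

Fix an integer resolution $q\geq1$. For $s$ in the window of $v$, let $N_v(s)$
count the interacting observations with $a_v<r_{i,j(v)}\leq s$. Group the
candidates in $C_v$ into \emph{bins} according to $\lfloor N_v(s)/q\rfloor$. In
each nonempty bin, choose a candidate minimizing $g_v$ as its
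\emph{representative}. Write $\hat s$ for the representative of $s$, and let $M$
be the largest number of representatives at a node.

The \emph{restricted model} minimizes \eqref{eq:separation} over vectors of
representatives. Let $z$ be its value, and let $\mu_v(\hat s)$ be its value when
coordinate $v$ is fixed at $\hat s$. For every $s\in C_v$, define
\begin{equation}\label{eq:lb}
 \LB_v(s)=\mu_v(\hat s)+g_v(s)-g_v(\hat s)-\sigma(q-1).
\end{equation}

\begin{proposition}[Compression bounds]\label{prop:compression}
Let $\mathcal C=\prod_uC_u$. Then $z\leq\min_{t\in\mathcal C}H_S(t)+\sigma(q-1)$,
and for every $v$ and $s\in C_v$,
\begin{equation}\label{eq:sandwich}
 \LB_v(s)\leq\min\{H_S(t):t\in\mathcal C,\ t_v=s\}\leq\LB_v(s)+2\sigma(q-1).
\end{equation}
Given the sorted attributes and $H_S(a)$, a minimizer of the restricted model and
all bounds \eqref{eq:lb} can be computed in time $O(w+M^D)$.
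\end{proposition}

For $q=1$, candidates in a bin route the interacting observations identically,
and nothing is lost. This case parallels the signature compression of
\citet{tu2026}. Cost separation is what makes it effective, since distinct
thresholds never route the full sample identically.

\section{Exact Solution Method}\label{sec:method}

JT-R has one integer parameter $L$. It divides $\{0,\ldots,n\}$ into $L$
consecutive \emph{cells} of at most $\lfloor n/L\rfloor+1$ integers each. A
\emph{box} is a skeleton together with one cell for each split node. There are
$O(L^\sigma)$ boxes. Algorithm~\ref{alg:jtr} screens them with
\eqref{eq:lipschitz} and then refines the retained boxes together, using a common
incumbent.

\begin{algorithm}[!htbp]
\caption{Junction-tree refinement (JT-R)}\label{alg:jtr}
\small
\begin{tabularx}{\linewidth}{@{}rX@{}}
&\textbf{Input:} Training data, depth $D$, penalty $\lambda$, and cell count $L$.\\
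&\textbf{Output:} A tree attaining $H^*$.\\[2pt]
1&Sort each attribute and record the ranks.\\
2&Evaluate the lowest corner of every box. Store the best tree and its value $\UB$.\\
3&Retain each box that has a split node and whose corner value is at most
$\UB+\sigma n/L$. Its cells are its initial candidate sets.\\
4&Let $q_0$ be the smallest power of two exceeding $n$.
\textbf{For} $q=q_0,q_0/2,\ldots,1$ \textbf{do}\\
5&\quad In each remaining box, solve the restricted model at resolution $q$ and
compute \eqref{eq:lb}.\\
6&\quad Update the incumbent and $\UB$ using the minimizers from all these boxes.\\
7&\quad Delete every candidate $s$ at every node $v$ with $\LB_v(s)>\UB$. Drop any
box with an empty candidate set. In the others, update the windows and $H_S(a)$.\\
8&Return the incumbent.
\end{tabularx}
\end{algorithm}

For a retained box and a node $v$, define the set of near-optimal thresholds
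\begin{equation}\label{eq:near}
 G_v(q)=\{t_v:\ t\text{ lies in the box and }H_S(t)\leq H^*+6\sigma q\}.
\end{equation}
This set depends on the box and the data, but not on the course of the algorithm.

\begin{proposition}[Certification]\label{prop:correct}
Algorithm~\ref{alg:jtr} returns an optimal tree. At the start of round $q$, every
remaining box satisfies $C_v\subseteq G_v(q)$ for all $v$.
\end{proposition}

\section{Running-Time Analysis}\label{sec:analysis}

\subsection{Near-Optimal Thresholds}

By Propositions~\ref{prop:compression} and~\ref{prop:correct}, it suffices to
bound the diameter of $G_v(q)$ and the number of bins that it meets.

\begin{proposition}[Geometry of the sample]\label{prop:geometry}
Let $\lambda>0$ and let Assumption~\ref{ass:density} hold. There are constants
$C,L_0,n_0$ such that, for $n\geq n_0$ and $L_0\leq L\leq\log n$, the following
hold with probability at least $1-n^{-D-1}$, simultaneously for all retained
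boxes, nodes $v$, and rounds $q$.
\begin{enumerate}
\item[(a)] \emph{Few interactions.} Take any windows of width at most $w$ in the
box. For $s<s'$ in the window of $v$,
\[
 N_v(s')-N_v(s)\leq C\bigl((s'-s)w/n+\log n\bigr).
\]
\item[(b)] \emph{Isolation.} The set $G_v(q)$ is covered by at most $C\log n$
intervals, each of length at most $Cq^2\log n$.
\item[(c)] \emph{Localization.} Under growth of order $\kappa$, the diameter of
$G_v(q)$ is at most
\[
 C\bigl(n(q/n)^{1/\kappa}+w_*\bigr),\qquad
 w_*=n\bigl((\log n)/n\bigr)^{1/(2\kappa-1)}.
\]
\end{enumerate}
\end{proposition}

Ignoring logarithms and additive constants, part~(a) allows $w^2/(nq)$ bins in a
whole window. Parts~(a) and~(b) together allow $qw/n$ bins among the surviving
candidates. The first estimate is good for large $q$ and the second for small
$q$. Their minimum is at most $w^{3/2}/n$, which equals one at $w=n^{2/3}$ and
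$\sqrt n$ at $w=n$.

\begin{theorem}[Expected running time]\label{thm:main}
Fix $D\geq2$, $p$, $\mathcal K$, $\lambda>0$, and a distribution satisfying
Assumption~\ref{ass:density}. Put $\alpha=(\kappa-2)/(2\kappa-1)$ if the
distribution has growth of order $\kappa$, and $\alpha=1/2$ if no growth is
assumed. With $L=\lceil(\log n)^{1/(2\sigma)}\rceil$, JT-R returns an optimal tree
in expected time
\[
 O\bigl(n\log n+n^{\alpha D}(\log n)^{2D+2}\bigr).
\]
With probability $1-O(n^{-D-1})$, every restricted model has
$M=O(n^\alpha\log^2n)$. Under quadratic growth, the expected work after sorting is
$O(n\sqrt{\log n})$; it is $O(n)$ if $L$ is instead a sufficiently large constant
depending on the distribution.
\end{theorem}

\begin{remark}[Scope of the objective]
A tree with more than $1/\lambda$ splits is worse than a single leaf. Taking
$D=\max\{2,\lceil1/\lambda\rceil\}$ therefore covers the penalized problem with no
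depth limit. Also, the proof of Theorem~\ref{thm:main} uses $\lambda>0$ only to
exclude redundant splits in Proposition~\ref{prop:face}. The theorem thus holds
for $\lambda=0$ as well, provided that every population optimum has all $2^D-1$
splits.
\end{remark}

\subsection{Quadratic Growth Is Generic}

Fix $\varepsilon>0$. For each class $k$ and multi-index
$\gamma\in\mathbb Z_{\geq0}^p$, draw $\xi_{k\gamma}$ independently and uniformly
from $[0,1]$. Define perturbed class densities
\begin{equation}\label{eq:perturb}
 f_k^\xi(x)=\frac1{Z(\xi)}\Bigl(f_k(x)+\varepsilon\sum_\gamma
 \xi_{k\gamma}\frac{x^\gamma}{\gamma!}\Bigr),
\end{equation}
where $Z(\xi)$ makes the total mass one. The added function is analytic and lies
between $0$ and $\varepsilon e^p$. It is drawn once and does not depend on $n$.

\begin{theorem}[Generic growth]\label{thm:generic}
Fix $D$, $\lambda>0$, $\varepsilon>0$, and densities $f_k$ satisfying
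Assumption~\ref{ass:density}. For almost every $\xi$, the distribution
\eqref{eq:perturb} satisfies Assumption~\ref{ass:density} and has quadratic growth.
For $D\geq2$, JT-R therefore takes expected time $O(n\log n)$ on it, with a
constant that may depend on $\xi$.
\end{theorem}

\subsection{A Lower Bound without Growth}

We use the randomized strong exponential time hypothesis (SETH)
\citep{ip2001}. By sparsification \citep{ipz2001}, it is equivalent to the
following statement. For every $\varepsilon>0$ there are $k,c$ such that
satisfiability of $k$-CNF formulas with $N$ variables and at most $cN$ clauses has
no bounded-error algorithm with running time $O(2^{(1-\varepsilon)N})$.

In the next theorem, algorithms run on a word RAM and may be randomized. They may
read the labels, the ranks, and any binary digits of the attribute values.

\begin{theorem}[The coefficient $1/2$ is best possible]\label{thm:lower}
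Assume randomized SETH and let $0<\varepsilon<1/2$. For every sufficiently large
$D$ there is $\lambda_D>0$ such that the following holds for two classes,
$p=2^D-1$, and every rational $\lambda\in(0,\lambda_D]$. For each algorithm that
always returns an optimal tree, there is a fixed distribution on which its
expected time is not $O(n^{(1/2-\varepsilon)D})$. In this distribution $X$ is
uniform, and both conditional class probabilities lie in $[1/8,7/8]$.
\end{theorem}

The construction starts from a population objective that is constant on a cube
of thresholds. It writes a formula into this cube at a scale just above the
sampling error. Repeating the construction in nested cubes gives a single
distribution.

\section{Conclusion}\label{sec:conclusion}

With fixed dimensions, a positive split penalty, and a generic distribution
satisfying Assumption~\ref{ass:density}, proving a tree optimal over all
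thresholds has the same asymptotic cost in $n$ as sorting the data. The reason is
that only observations unresolved at two nodes of a path require coordination.
For arbitrary distributions satisfying the assumption, the exponent is at most
$D/2$, and the coefficient $1/2$ is conditionally best possible in the setting of
Theorem~\ref{thm:lower}.

These results are asymptotic, and we report no experiments. JT-R enumerates
skeletons, so its constants are doubly exponential in $D$. The analysis does not
cover tied attribute values, noiseless labels, or the general case $\lambda=0$.
We also do not show that the exponent for intermediate growth orders is sharp.
Proposition~\ref{prop:compression} needs no distributional assumption, and using
it inside a search that generates skeletons on demand is a natural next step.

\clearpage
\section*{Electronic Companion}
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}

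\section{Proofs for the Model and the Reductions}

\subsection{Active faces}

\begin{proof}[Proof of Proposition~\ref{prop:face}]
The points reaching a node form a rectangle, which we call its region. We first
show that every population optimum has the following property:
\begin{itemize}
\item[$(\ast)$] each threshold lies strictly inside the corresponding side of its
node's region.
\end{itemize}
If this fails at a node, one child receives a null set. Replacing the node by the
subtree of its other child preserves the predictions almost everywhere, does not
increase the depth, and removes a split. Since $\lambda>0$, this contradicts
optimality. By $(\ast)$, all thresholds lie in $(0,1)$, and comparable nodes with
the same attribute have different thresholds. This proves~(a).

Fix $v$ and put $j=j(v)$. Write the interior of its region as $(l,h)\times Q$,
where $Q$ concerns the other attributes and is a single point if $p=1$. Let
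$\theta^-$ be the largest threshold on attribute $j$ in the left subtree of $v$,
or $l$ if there is none. Let $\theta^+$ be the smallest such threshold in the right
subtree, or $h$ if there is none. By $(\ast)$, $\theta^-<\theta^*_v<\theta^+$.

Call $x'\in Q$ regular if none of its coordinates equals a threshold of the tree.
View each of the two subtrees as a classifier on the whole cube. On the segment
$(\theta^-,\theta^+)\times\{x'\}$, the left subtree predicts a constant class
$k^-(x')$ and the right subtree a constant class $k^+(x')$.

Suppose these classes agree for every regular $x'$. Moving threshold $v$ to
$\theta^+$ then preserves the predictions almost everywhere and gives another
population optimum. It violates $(\ast)$, either at $v$ or at the descendant with
threshold $\theta^+$. Hence $k^-(x')\neq k^+(x')$ for some regular $x'$.

The point $(\theta_v^*,x')$ lies on no splitting hyperplane of a strict ancestor
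or strict descendant of $v$. All those tests keep their outcomes when the point
and the thresholds move by at most a sufficiently small $\rho$. The cube of radius
$\rho$ about this point satisfies~(b).
\end{proof}

\subsection{Separation, compression, and certification}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
The loss of an observation is the sum, over leaves with a wrong class, of the
product of its routing indicators along the path to the leaf. Within the windows,
an indicator is constant unless the observation is unresolved at that node. For a
noninteracting observation, each product therefore has at most one nonconstant
factor. The total loss of these observations is thus a sum of functions of single
thresholds. Its change from $a$ to $t$ is $\sum_vg_v(t_v)$. Adding $E(t)-E(a)$
gives \eqref{eq:separation}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compression}]
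Two candidates in one bin are separated by at most $q-1$ interacting observations.
For $t\in\mathcal C$ with representative vector $\hat t$, it follows that
$|E(t)-E(\hat t)|\leq\sigma(q-1)$. By \eqref{eq:separation},
\[
 \Bigl|H_S(t)-H_S(\hat t)-\sum_u\bigl(g_u(t_u)-g_u(\hat t_u)\bigr)\Bigr|
 \leq\sigma(q-1).
\]
Each term in the sum is nonnegative. This proves the bound on $z$ and the first
inequality in \eqref{eq:sandwich}. For the second, take a vector attaining
$\mu_v(\hat s)$, replace its coordinate $v$ by $s$, and apply the display.

We now bound the work. Scanning the windows in the sorted attribute lists finds
the at most $\sigma w$ unresolved observations and identifies the interacting
ones. Each increment of $g_v$ or $N_v$ concerns one observation. These functions
and the representatives are therefore obtained in time $O(w+1)$. The same scan
locates each rank in a window among the representatives of its node.

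Write $E=\sum_\ell E_\ell$, where $E_\ell$ counts errors at leaf $\ell$ and depends
only on the thresholds of its at most $D$ ancestors. The vectors of
representatives that send a given observation to $\ell$ form an orthant of this
grid, possibly empty. Record the corner of the orthant for each interacting
observation whose label differs from that of $\ell$. Cumulative sums along each
axis then give the table of $E_\ell$ in time $O(w+M^D)$.

Take the ancestor sets of the leaves as clusters, ordered from left to right.
Each split node occurs in consecutive clusters, so this chain is a junction tree,
as in \citet[Proposition~1]{tu2026}. Assign $E_\ell$ to the cluster of $\ell$ and
$g_v$ to one cluster containing $v$. A forward and a backward min-sum sweep
\citep{wainwright2008} give $z$, a minimizer, and all values $\mu_v$ in time
$O(M^D)$. One more scan of the windows evaluates \eqref{eq:lb}.
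\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correct}]
By \eqref{eq:lipschitz}, the objective varies by at most $\sigma n/L$ within a box.
Thus $H^*\leq\UB\leq H^*+\sigma n/L$ after Step~2, and every box containing an
optimal tree with a split is retained. Moreover,
\begin{equation}\label{eq:retained}
 H_S(t)\leq H^*+3\sigma n/L\qquad\text{throughout each retained box}.
\end{equation}
Trees without splits are all evaluated in Step~2.

Since $\UB\geq H^*$, the first inequality in \eqref{eq:sandwich} shows inductively
that no coordinate of an optimal vector is deleted. The bound on $z$ then gives
$\UB\leq H^*+\sigma(q-1)$ after Step~6. For $q=1$, the incumbent is optimal.

By the second inequality in \eqref{eq:sandwich}, a candidate surviving round $q$
extends to a vector in its box of value at most $H^*+3\sigma(q-1)$. It therefore
belongs to $G_v(q/2)$. For the first round, the inclusion follows from
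\eqref{eq:retained} and $q_0>n$.
\end{proof}

\section{Proofs for the Running-Time Bound}

\subsection{Two probabilistic lemmas}

The first lemma is standard. For an axis-parallel rectangle $Q$ and a label $k$,
let $N(Q,k)$ count the observations in $Q$ with label $k$, and put
$P(Q,k)=\Pr(X\in Q,Y=k)$.

\begin{lemma}[Rectangle counts]\label{lem:counts}
Let $X$ have a density and let $A>0$. With probability at least $1-n^{-A}$, all
rectangles $Q$ and labels $k$ satisfy
\[
 |N(Q,k)-nP(Q,k)|\leq C\bigl(\sqrt{nP(Q,k)\log n}+\log n\bigr),
\]
where $C$ depends only on $A$, $p$, and the number of labels.
\end{lemma}

\begin{proof}
There are at most $(n+1)^{2p}$ rectangles whose faces lie at the marginal quantiles
of orders $0,1/n,\ldots,1$. Bernstein's inequality and a union bound give the claim
for these. Almost surely no observation lies on their faces. Every other rectangle
lies between two such rectangles, possibly empty, whose probabilities differ by at
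most $2p/n$.
\end{proof}

In particular, $N\leq2nP+O(\log n)$ and $nP\leq2N+O(\log n)$. Summing over leaves
and classes also shows that the training objective of every tree is within
$O(\sqrt{n\log n})$ of $n$ times its population objective.

The second lemma shows that a random walk has few clusters of near-minimizers,
whatever deterministic function is added to it.

\begin{lemma}[Isolation with arbitrary drift]\label{lem:isolation}
Let $\Delta\geq0$ be an integer, put $h=\Delta+1$, and let $\nu\geq16h^2$ be an
integer. Divide an interval of integers into $B$ consecutive blocks, each containing
at least $\nu$ marked positions. Give each marked position $r$ an independent
uniform sign $\zeta_r$. For an arbitrary real function $\phi$, put
\[
 F(s)=\phi(s)+\sum_{r\leq s,\ r\text{ marked}}\zeta_r.
\]
For every integer $m\geq1$, the probability that more than $2m$ blocks meet
$\{s:F(s)\leq\min F+\Delta\}$ is at most
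\[
 B\bigl(e^{-\nu/(128h^2)}+(2/3)^m\bigr).
\]
\end{lemma}

\begin{proof}
\emph{A shift inequality.} Let $W$ be a sum of $\nu$ independent signs, and put
$y=\nu/(8h)\geq2h$. Hoeffding's inequality gives
$\Pr(W<-y)\leq e^{-\nu/(128h^2)}$. For $b\geq-2y+2$ in the support of $W$,
\[
 \frac{\Pr(W=b)}{\Pr(W=b-2)}=\frac{\nu-b+2}{\nu+b}
 \leq\frac{\nu+2y}{\nu-2y}=\frac{4h+1}{4h-1}.
\]
The $h$th power of the last ratio is at most $e^{2/3}<2$. Hence
$\Pr(W=b)\leq2\Pr(W=b-2h)$ for $b\geq-y$. Since $2h>2\Delta$, summing over $b$
gives, for every real $c$,
\begin{equation}\label{eq:shift}
 \Pr(|W-c|\leq\Delta,\ W\geq-y)\leq2\Pr(W<c-\Delta).
\end{equation}

\emph{Odd blocks.} Select $\nu$ signs in each even block, and condition on all
other signs. The minimum of $F$ on the $k$th odd block is then
\[
 U_k=c_k+W_2+\cdots+W_k.
\]
Here $c_k$ is constant, and the $W_i$ are the independent sums of the selected signs
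in the intervening blocks. Put $U_{<k}=\min_{i<k}U_i$. Call an index $k\geq2$
\emph{decisive} if $U_k<U_{<k}-\Delta$. Call it \emph{close} if
$|U_k-U_{<k}|\leq\Delta$ and $W_k\geq-y$. Index~1 counts as decisive. By
\eqref{eq:shift},
\[
 \Pr(k\text{ is close}\mid W_2,\ldots,W_{k-1})
 \leq2\Pr(k\text{ is decisive}\mid W_2,\ldots,W_{k-1}).
\]

Condition on the history through any index, and consider the next index that is
close or decisive. Multiply the last inequality by the indicator that no such
index has occurred before $k$, take expectations, and sum over $k$. The probability
that the next such index is close is at most twice the probability that it is
decisive, and hence at most $2/3$. Repeated conditioning shows that $m$ close
indices follow a given index before any further decisive one with probability at
most $(2/3)^m$.

Suppose that no such run occurs and that every $W_k\geq-y$. An index before the last
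decisive one has $U_k>\min_iU_i+\Delta$. An index after it with
$U_k\leq\min_iU_i+\Delta$ must be close. Thus at most $m$ odd blocks meet
$\{F\leq\min F+\Delta\}$. The same argument applies to the even blocks, using signs
in the odd blocks between them. A union bound over all $B$ indices proves the claim.
\end{proof}

\subsection{Geometry of the sample}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
We work on the event of Lemma~\ref{lem:counts} with $A=D+2$. For a rank vector $t$,
let $\theta(t)_v$ be the $t_v$th smallest sample value of attribute $j(v)$, with
value zero if $t_v=0$. The vectors $t$ and $\theta(t)$ route the sample identically.

\emph{Reduction to finitely many neighborhoods.} Give each population optimum a
radius $\rho$ as in Proposition~\ref{prop:face}. If growth is assumed, also require
the growth inequality to hold within this radius. By compactness, finitely many of
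the open balls of radius $\rho/2$ cover the optima. Call the corresponding closed
balls of radius $\rho$ \emph{charts}. Outside the smaller balls, the population
objective is at least $R^*+g$ for some constant $g>0$.

By \eqref{eq:retained} and Lemma~\ref{lem:counts}, every $t$ in a retained box has
\[
 R_S(\theta(t))\leq R^*+3\sigma/L+O\bigl(\sqrt{(\log n)/n}\bigr).
\]
For large $L_0$ and $n_0$, the point $\theta(t)$ therefore lies in one of the smaller
balls. Each side of the image of the box has marginal probability at most
$2/L+O((\log n)/n)$. The marginal distribution functions are continuous and strictly
increasing on $[0,1]$, so their inverses are uniformly continuous. After increasing
$L_0$ and $n_0$, the image has diameter below half the smallest chart radius. Hence
the image of each retained box lies in a single chart.

The threshold ranges of the charts are compact subsets of $(0,1)$. On these ranges,
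the one-dimensional marginal densities are bounded above and away from zero, and the
two-dimensional ones are bounded above. Let $s<s'$ belong to one cell of a box whose
image lies in a chart, and let $\ell$ be the distance between the corresponding
sample values. Lemma~\ref{lem:counts} gives
\begin{equation}\label{eq:ranklength}
 n\ell=O(s'-s+\log n),\qquad s'-s=O(n\ell+\log n).
\end{equation}

\emph{Part (a).} By Proposition~\ref{prop:face}(a), an interacting observation is
unresolved at two nodes with different attributes. At least one of them, say $u$, has
$j(u)\neq j(v)$. An observation counted by $N_v(s')-N_v(s)$ thus lies in one of at most
$\sigma$ rectangles. Each restricts attribute $j(v)$ to the values between ranks $s$
and $s'$, and attribute $j(u)$ to the values in the window of $u$. By
\eqref{eq:ranklength}, each has probability
\[
 O\bigl((s'-s+\log n)(w+\log n)/n^2\bigr).
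\]
Since $s'-s$ and $w$ can be taken to be at most $n$, Lemma~\ref{lem:counts} gives~(a).
The lemma is uniform over rectangles, so the windows may depend on the data.

\emph{Part (b).} Fix a chart and a node $v$, with cube $Z_v$ and classes $k_v^\pm$.
Both class densities are at least some $c_0>0$ on $Z_v$. We may therefore generate each
observation as follows. With probability $2c_0\operatorname{vol}(Z_v)$, it is
\emph{marked}, its attributes are uniform on $Z_v$, and its label is an independent
fair choice between $k_v^-$ and $k_v^+$. Otherwise it is drawn from the residual
distribution. Given all attributes, all marks, and all unmarked labels, the marked
labels are independent fair choices.

Fix a box, whether retained or not. The event that its image lies in the chart
depends only on the attributes; suppose that it occurs. Apply Lemma~\ref{lem:counts}
with the mark in place of the label. Outside an event of probability $n^{-D-2}$ that
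depends only on attributes and marks, \eqref{eq:ranklength} holds and, for all $s<s'$
in the cell of $v$, at least
\begin{equation}\label{eq:marked}
 c_1(s'-s)-O(\log n)
\end{equation}
marked observations have rank in $(s,s']$ in attribute $j(v)$. Here $c_1>0$, because a
slab of width $\ell$ in the chart's range has marked probability proportional to $\ell$.

By Proposition~\ref{prop:face}(b), throughout the box a marked observation has loss
\[
 \one\{y_i\neq k_v^+\}+\zeta_i\one\{r_{i,j(v)}\leq t_v\},\qquad
 \zeta_i=\one\{y_i\neq k_v^-\}-\one\{y_i\neq k_v^+\}.
\]
The $\zeta_i$ are conditionally independent uniform signs. Let $F(s)$ be the minimum of
$H_S$ over vectors in the full box with $t_v=s$. The marked losses do not involve the
other thresholds. Up to a term independent of $s$, the function $F$ therefore has the
form in Lemma~\ref{lem:isolation}, with $\phi$ determined by the conditioning. Since
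$H^*\leq\min F$,
\[
 G_v(q)\subseteq\{s:F(s)\leq\min F+6\sigma q\}.
\]

Let $u=\lceil C_1q^2\log n\rceil$ for a large constant $C_1$. If the cell has fewer than
$u$ elements, (b) is immediate. Otherwise divide it into blocks of between $u$ and $2u$
elements. By \eqref{eq:marked}, each block has at least $c_1u/2$ marked ranks. Apply
Lemma~\ref{lem:isolation} with $\Delta=6\sigma q$ and $m=\lceil C_1\log n\rceil$. For
large $C_1$, the failure probability is at most $n^{-D-3}$. There are
$O(L^\sigma\log n)$ choices of chart, node, box, and round. A union bound proves~(b),
with total failure probability at most $n^{-D-1}$ for large $n$.

\emph{Part (c).} Let $\theta^*$ be the center of the chart containing the image of the
box. Take $t$ in the box with $H_S(t)\leq H^*+6\sigma q$, and put
$d=\|\theta(t)-\theta^*\|$. Move from $\theta^*$ to $\theta(t)$ one coordinate at a time.
Each move changes predictions only within a slab of probability $O(d)$. This slab is a
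union of at most $4^D$ disjoint rectangles on which both predictions are constant. By
Lemma~\ref{lem:counts}, the total change in the training objective differs from
$n(R_S(\theta(t))-R^*)$ by $O(\sqrt{nd\log n}+\log n)$.

The training objective at $\theta^*$ is at least $H^*$. Growth therefore gives
\[
 nd^\kappa=O\bigl(q+\sqrt{nd\log n}+\log n\bigr).
\]
Considering the largest of the three terms yields $nd=O(n(q/n)^{1/\kappa}+w_*)$. The
second relation in \eqref{eq:ranklength} converts this estimate into~(c).
\end{proof}

\subsection{Counting the work}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Correctness is Proposition~\ref{prop:correct}. Take $n\geq n_0$ and
$L_0\leq L\leq\log n$; both choices of $L$ in the theorem satisfy this for large $n$.
Assume the event of Proposition~\ref{prop:geometry}, and consider one box in round $q$.

An interval $[s,s']$ within a window meets at most $(N_v(s')-N_v(s))/q+2$ bins. Applying
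part~(a) to the whole window gives
\begin{equation}\label{eq:Mcoarse}
 M=O\bigl(w^2/(nq)+\log n\bigr).
\end{equation}
Since $C_v\subseteq G_v(q)$, we can instead apply it to the intervals from part~(b),
intersected with the window. This gives
\begin{equation}\label{eq:Mfine}
 M=O\bigl((qw/n+1)\log^2n\bigr).
\end{equation}
The minimum of two nonnegative numbers is at most their geometric mean. Hence
\eqref{eq:Mcoarse} and \eqref{eq:Mfine} imply
\begin{equation}\label{eq:Mboth}
 M=O\bigl((w^{3/2}/n)\log n+\log^2n\bigr).
\end{equation}
As $w\leq n$, this proves the bound on $M$ for $\alpha=1/2$.

Now assume growth of order $\kappa$, and let $C$ be the constant in part~(c). If
$w\leq2Cw_*$, use \eqref{eq:Mboth} and
\[
 w_*^{3/2}/n=n^\alpha(\log n)^{3/(4\kappa-2)}\leq n^\alpha\sqrt{\log n}.
\]
If $w>2Cw_*$, part~(c) gives $w\leq2Cn(q/n)^{1/\kappa}$. Consequently,
\[
 \frac{w^2}{nq}=O\bigl((n/w)^{\kappa-2}\bigr)
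 =O\bigl((n/w_*)^{\kappa-2}\bigr)=O(n^\alpha),
\]
and \eqref{eq:Mcoarse} applies. In both cases $M=O(n^\alpha\log^2n)$.

Step~2 costs $O(n)$ per box. Each round costs $O(w+M^D)$ per box. This includes the
update of $H_S(a)$, which requires rerouting only observations in the old windows.
There are $O(\log n)$ rounds. Under growth, part~(c) bounds the sum of their widths by a
geometric series of order $n$ plus $O(w_*\log n)$, which is $O(n)$. Without growth, the
sum is $O(n\log n)$, and this is covered by the next bound because $D\geq2$. The work
after sorting is thus
\[
 O\bigl(L^\sigma\bigl(n+n^{\alpha D}(\log n)^{2D+1}\bigr)\bigr).
\]
On every input, $M\leq n+1$ and the work is $O(L^\sigma n^D\log n)$. The failure event
therefore contributes $o(1)$ to the expectation. Substituting
$L^\sigma=O(\sqrt{\log n})$ or $L=O(1)$ proves the claims.
\end{proof}

\section{Proof of Generic Growth}

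\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The perturbation is bounded and nonnegative, so it preserves
Assumption~\ref{ass:density}. Write $R(T)$ and $R^\xi(T)$ for the original and perturbed
population objectives of a tree $T$, and $|T|$ for its number of splits. Then
\[
 Z(\xi)R^\xi(T)=R(T)+\sum_{k,\gamma}\xi_{k\gamma}\Phi_{k\gamma}(T),\qquad
 \Phi_{k\gamma}(T)=\frac{\varepsilon}{\gamma!}\int x^\gamma
 \bigl(\one\{T(x)\neq k\}+\lambda|T|\bigr)\,dx.
\]
Let $\varphi(\xi)$ be the minimum over trees of the affine expression on the right of the
first equation. Let $\Phi^m(T)$ be the finite vector of coordinates with
$|\gamma|\leq m$.

\emph{Growth in the moments.} Fix $m$ and the coefficients with $|\gamma|>m$. As a
function of the remaining coefficients, $\varphi$ is finite and concave on a Euclidean
space. Alexandrov's theorem states that such a function has a second-order expansion at
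almost every point \citep[Section~6.4]{evans1992}. At such a point there are a vector $g$
and a constant $A>0$ with
\begin{equation}\label{eq:alexandrov}
 \varphi(\xi+\eta)\geq\varphi(\xi)+\langle g,\eta\rangle-A\|\eta\|_2^2
\end{equation}
for all small $\eta$ in these coordinates. Because $\varphi$ is Lipschitz, increasing $A$
makes this valid for all $\eta$. The set of $\xi$ admitting such $g$ and $A$ is a countable
union of closed sets in the product topology. By Fubini's theorem, almost every $\xi$ has
this property for every $m$. Fix such a $\xi$.

Let $e(T)=Z(\xi)R^\xi(T)-\varphi(\xi)$. By the definition of $\varphi$,
\[
 \varphi(\xi+\eta)\leq\varphi(\xi)+e(T)+\langle\Phi^m(T),\eta\rangle.
\]
Combine this with \eqref{eq:alexandrov} at $\eta=(g-\Phi^m(T))/(2A)$ to obtain
$e(T)\geq\|\Phi^m(T)-g\|_2^2/(4A)$. An optimum $T^*$ of the perturbed problem therefore
has $\Phi^m(T^*)=g$, and
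\begin{equation}\label{eq:moments}
 e(T)\geq\|\Phi^m(T)-\Phi^m(T^*)\|_2^2/(4A).
\end{equation}

\emph{Moments control thresholds.} Write $T^*=T_{S,\theta^*}$ and apply
Proposition~\ref{prop:face} to the perturbed distribution. For each $v$, choose a
continuous function $h_v$ with values in $[0,1]$ that vanishes outside $Z_v$ and equals
one on the concentric cube of side $\rho$. By the Weierstrass theorem, there is a
polynomial $\pi_v$ within $\rho^{p-1}/(2\sigma)$ of $h_v$ on $[0,1]^p$. Let $m$ bound the
degrees of these polynomials.

Suppose $d=\|\theta-\theta^*\|\leq\rho/2$, and choose $v$ with $|\theta_v-\theta_v^*|=d$.
Put
\[
 \chi(x)=\one\{T_{S,\theta}(x)\neq k_v^-\}-\one\{T^*(x)\neq k_v^-\}.
\]
On $Z_v$, this is plus or minus the indicator of the slab between $\theta_v$ and
$\theta_v^*$. Hence $|\int h_v\chi|\geq\rho^{p-1}d$. The two trees disagree on a set of
volume at most $\sigma d$, so $|\int\pi_v\chi|\geq\rho^{p-1}d/2$. The trees have the same
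number of splits, so the last integral is a fixed linear function of
$\Phi^m(T_{S,\theta})-\Phi^m(T^*)$. Inequality~\eqref{eq:moments} now gives
$e(T_{S,\theta})\geq cd^2$ for some $c>0$. This is quadratic growth, and
Theorem~\ref{thm:main} gives the running time.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use labels $\pm1$ and uniform $X$. A distribution is then specified by
$m(x)=\mathbb E[Y\mid X=x]$, and a tree $T$ has error probability
$\frac12-\frac12\int mT$. Index the attributes by the $\sigma$ split nodes of the complete
tree of depth $D$. Let $S_0$ be the complete skeleton in which node $v$ uses attribute
$v$, left leaves predict $-1$, and right leaves predict $+1$. Let $T_0$ have skeleton
$S_0$ and all thresholds equal to $1/2$.

\emph{Forcing the skeleton.} Let $O$ be the set of points with no coordinate in
$(1/4,3/4)$. Put $m_0=T_0/2$ on $O$ and $m_0=0$ elsewhere. A tree minimizes the error
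probability under $m_0$ exactly when it agrees with $T_0$ almost everywhere on $O$. We
claim that these are precisely the trees with skeleton $S_0$ and thresholds in
$[1/4,3/4]$.

Such trees do agree with $T_0$. Conversely, $T_0$ depends on all $\sigma$ attributes on
$O$, so an agreeing tree is complete and uses each attribute once. Its thresholds lie in
$[1/4,3/4]$. Indeed, a threshold outside this interval would make it treat one outer
interval of that attribute like a part of positive length of the other, whereas $T_0$
distinguishes them. Both trees are thus Boolean functions of which outer interval
contains each coordinate.

Fixing the root variable of the agreeing tree leaves a function of at most $2^{D-1}-1$
variables. In $T_0$, fixing a nonroot variable leaves a function that depends on the root
variable and on all $2^{D-1}-1$ variables of the opposite subtree. The two roots therefore
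use the same attribute. Induction on the subtrees proves the claim.

By compactness, there is $g>0$ such that every tree outside
\[
 \mathcal U=\{T_{S_0,\theta}:\theta\in(1/8,7/8)^\sigma\}
\]
has error probability at least $g$ above the minimum under $m_0$. Put
$\lambda_D=g/(4\sigma)$ and $\delta_0=\min\{g,1\}/4$. If $\lambda\leq\lambda_D$ and
$\|m-m_0\|_\infty\leq\delta_0$, every population optimum under $m$ lies in $\mathcal U$,
and $|m|\leq3/4$.

Call $m$ \emph{flat} if it has three properties: it is a step function on a dyadic grid
with dyadic values; $\|m-m_0\|_\infty<\delta_0$; and its population optima include
$(S_0,\theta)$ for all $\theta$ in a nondegenerate dyadic cube within $[1/4,3/4]^\sigma$.
The function $m_0$ is flat.

\emph{Coupling two thresholds.} Let $v$ be a split node whose children are leaves, and let
$u$ be a strict ancestor of $v$. Let $a,b$ be continuous piecewise linear functions
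supported in $[1/4,3/4]$. Define $\psi(x)=\pm a'(x_u)b'(x_v)$ when, for each of the other
$D-2$ ancestors of $v$, the corresponding coordinate lies in whichever of $[0,1/8]$ and
$[7/8,1]$ leads toward $v$. Put $\psi=0$ elsewhere. With a suitable fixed sign, every tree
in $\mathcal U$ satisfies
\begin{equation}\label{eq:gadget}
 \int\psi\,T_{S_0,\theta}=2\cdot8^{2-D}a(\theta_u)b(\theta_v).
\end{equation}
To see this, first consider points routed away from $v$ at $u$. Their prediction does not
depend on $x_v$, so they contribute zero because $\int b'=0$. The remaining points reach
$v$. Integrating over $x_v$ gives $-2b(\theta_v)$, and integrating over $x_u$ gives
$\pm a(\theta_u)$.

\emph{Encoding a formula.} Let $k,c$ be the constants supplied by SETH for $\varepsilon$,
and put $d=D-\lceil2\log_2D\rceil$ and $\beta=(1/2-\varepsilon)D$. Take $D$ so large that
$d\geq1$, $\beta\geq1$, and
\begin{equation}\label{eq:depthchoice}
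 (1-2\varepsilon)(D/d+kc/D)<1-\varepsilon.
\end{equation}
Call the first $d$ nodes of the leftmost path \emph{selectors}. Below the last selector
there are $2^{D-d}\geq D^2$ split nodes whose children are leaves; call them
\emph{checkers}. Let $\Lambda=d\,2^{D-d}$ be the number of selector--checker pairs.

Given a $k$-CNF formula with $N$ variables and at most $cN$ clauses, divide its variables
evenly among the selectors and its clauses evenly among the checkers. A selector state is
an assignment to its variables. A checker state is an assignment to the variables in its
clauses. After padding with dummy variables, each selector has $A=2^{\lceil N/d\rceil}$
states and each checker has $B=2^{k\lceil cN/D^2\rceil}$ states. A selector state and a
checker state are \emph{compatible} if they agree on shared variables and the checker state
satisfies its clauses. The formula is satisfiable exactly when some choice of states makes
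all $\Lambda$ pairs compatible.

Fix a flat $m$, with optimal value $R^*$ and an optimal dyadic cube of side $\rho$. Fix also
$0<\delta<\delta_0-\|m-m_0\|_\infty$. For each selector or checker, divide its side of the
cube into equal intervals, one per state. On each interval place a trapezoid that is zero
at the ends and one on the middle half. Denote these functions by $a_{u,i}$ for selectors
and $b_{v,j}$ for checkers, and put
\[
 \Psi(\theta)=\sum_{u,v}\ \sum_{(i,j)\text{ compatible}}
 a_{u,i}(\theta_u)b_{v,j}(\theta_v).
\]
At most one trapezoid per node is nonzero at any $\theta$. Hence $\max\Psi$ is the largest
number of compatible pairs under a choice of states. It is attained on a smaller dyadic
cube within the optimal cube.

For each term of $\Psi$, add $\tau$ times the corresponding function $\psi$ to $m$, and call
the result $m'$. For a fixed pair $(u,v)$ these functions have disjoint supports up to
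boundaries, so $\|m'-m\|_\infty\leq16\tau\Lambda AB/\rho^2$. Choose $\tau=c_2/(AB)$, where
$c_2$ is a power of $1/2$ that makes this at most $\delta$ and does not depend on the
formula. Put $\omega=8^{2-D}\tau$. By \eqref{eq:gadget}, the objective on $\mathcal U$
decreases by exactly $\omega\Psi(\theta)$. The new optimal value is therefore
\begin{equation}\label{eq:value}
 R^*-\omega\max\Psi,
\end{equation}
and $m'$ is again flat.

\emph{A slow distribution near every flat one.} Fix an exact algorithm. We claim that for
every flat $m$, every $\delta>0$, and every $n_1$, there are a flat $m'$ with
$\|m'-m\|_\infty\leq\delta$ and an $n\geq n_1$ such that, on $n$ observations from $m'$, the
algorithm takes more than $n^\beta\log n$ steps with probability at least $1/4$.

Suppose the claim fails for some $m,\delta,n_1$. We may decrease $\delta$ as required above.
The step function $m$, its cube, and the rational number $R^*$ are finite constants that can
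be built into a satisfiability algorithm. Given a formula with $N$ large, form $m'$ and draw
$n=(AB)^2N^2$ observations. Evaluating $m'$ at a point requires $O(N)$ digits of each
coordinate and polynomial time in $N$. Further digits are independent fair bits and can be
generated on demand. Run the tree algorithm for $n^\beta\log n$ steps. It finishes with
probability greater than $3/4$.

Since $\log n=O(N)$, Lemma~\ref{lem:counts} shows that, with probability $1-o(1)$, the value
$H^*/n$ differs from \eqref{eq:value} by
\[
 O\bigl(\sqrt{(\log n)/n}\bigr)=O\bigl(1/(AB\sqrt N)\bigr)=o(\omega).
\]
Comparing $H^*/n$ with $R^*-\omega(\Lambda-1/2)$ thus decides satisfiability with bounded
error. The time is $n^\beta$ times a polynomial in $N$, and
\[
 \beta\log_2n=(1-2\varepsilon)(D/d+kc/D)N+O(\log N).
\]
By \eqref{eq:depthchoice}, this contradicts SETH and proves the claim.

\emph{A single distribution.} Starting from $m_0$, apply the claim repeatedly to obtain flat
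functions $m_1,m_2,\ldots$ and increasing sample sizes $n_1,n_2,\ldots$ at which they are
slow. Choose the successive perturbations so small that the sequence converges uniformly to
a function $m_\infty$ with $\|m_\infty-m_i\|_\infty\leq1/(8n_i)$ for every $i\geq1$. Samples
of size $n_i$ from $m_i$ and $m_\infty$ then have total variation distance at most $1/8$.
Under $m_\infty$, the expected time at size $n_i$ is consequently at least
$\frac18n_i^\beta\log n_i$ for every $i$, which is not $O(n_i^\beta)$. Finally,
$|m_\infty|\leq3/4$, so both conditional class probabilities lie in $[1/8,7/8]$.
\end{proof}

\end{document}
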